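# Re-weighted State Souping Simulates Every Deterministic Finite-State Model, up to Reordering

Claude

*Autonomous unpublished manuscript*

## Abstract

State souping replaces a recurrent pass over a context with a weighted sum of independently encoded chunks. We ask how much sequential computation survives when the weights may be recomputed between soups. Consider any deterministic recurrent model with $S$ bits of state and any set of chunks from a finite alphabet $\Sigma$. We prove that $\mathrm{poly}(S,\log|\Sigma|)$ adaptively weighted scalar soups determine, with high probability, the exact state that the model reaches on some ordering of the chunks, each read exactly once. The model need not be linear or order-invariant. Hence any task that it solves in every chunk order can be solved by re-weighted souping, including promise, search and approximation tasks. Matching a prescribed order, in contrast, can take exponentially more scalar soups. The theorem also converts every deterministic one-pass streaming algorithm for a problem on sets into a randomized multi-pass algorithm that supports deletions. Our results concern expressivity: a chunk's score may be an arbitrary function of that chunk, and we do not bound key dimension or running time.

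## 1 Introduction

A recurrent model reads its context one chunk at a time, and each update can depend on everything read so far. A souping model encodes the chunks separately and adds the results. Tong et al. (2026) show experimentally that query-dependent weights make this sum effective for long-context retrieval. They also identify an advantage of sequential encoding: when the links of a multi-hop chain arrive in a favorable order, a sequential model can compose them as it reads. They leave the extent of such separations open.

Documents, tool definitions and memory records usually have no favorable order, so a model for them should work in every order. Does sequential processing still have an advantage under this requirement? The requirement does not make the updates commute. The state may depend heavily on the order, and so may the answer when several answers are valid. On inputs outside the task, the model may do anything.

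We show that if the soup can be re-weighted, the advantage is at most polynomial. Our contributions are:

- a simulation of every deterministic finite-state model, on some ordering of any context, by polynomially many scalar soups with unrestricted per-chunk scores (Theorem 1);
- as a consequence, a nonuniform conversion of deterministic insertion-only streaming algorithms for problems on sets into multi-pass algorithms with deletions (Corollary 2);
- a structural result behind the simulation: in any long, random-looking word, a positive (inverse-polynomial) fraction of the chunks can be replaced without changing the final state, provided that they are typical, a short additive checksum is preserved, and the word may be reordered (Proposition 7).

## 2 Related work

State souping was developed by Pióro et al. (2024), Jafari et al. (2025) and Liu et al. (2025). Exact composition rules in this literature use the linearity of a single recurrent layer. As Tong et al. explain, those rules do not extend to deeper models.

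The closest general result is due to Feldman et al. (2010). They simulate deterministic streaming algorithms by one round of nonlinear merging, provided the algorithm computes a *total, single-valued, symmetric function*. They also show that deterministic one-round merging fails for promise problems and for problems with several valid answers. Our theorem covers both cases and merges only by addition, at the cost of adaptivity and randomness.

Li, Nguyen and Woodruff (2014), Hosseini, Lovett and Yaroslavtsev (2019), and Jiang, Liu and Yu (2026) turn streaming algorithms into linear sketches under various hypotheses. Kallaugher and Price (2020) give limits on such reductions. These works start from algorithms that already handle deletions or modular updates, so that updates can cancel. Our models have no inverse updates and need not tolerate a repeated chunk. Multi-pass linear sketches are also known for particular classes, such as geometric LP-type problems (Çekirge, Gay and Woodruff, 2025). We know of no earlier additive simulation of arbitrary deterministic insertion-only algorithms.

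Our proof follows the absorption strategy of Rödl, Ruciński and Szemerédi (2006): nearly cover the input, then absorb what is left. It uses theorems of Park and Pham (2024) and Frankl (1987), the density-restoring partition of Göös, Pitassi and Watson (2017), and merge-and-reduce summaries (Bagchi et al., 2007). Other steps borrow ideas from robust sunflowers (Alweiss et al., 2021), recycling of randomness (Nisan, 1992), entropy increments of random walks (Kaimanovich and Vershik, 1983), and outlier removal (Dunagan and Vempala, 2004).

## 3 Re-weighted State Souping

We include each chunk's cache address in the chunk, so a context is a set $X\subseteq\Sigma$ of $K$ distinct *letters*, where $|\Sigma|\ge2$. For chunks of bounded length over a fixed vocabulary, $\log|\Sigma|=O(\log K)$.

A *sequential model* has a finite state set $Q$, an initial state $q_0$, and a transition map $\delta:Q\times\Sigma\to Q$, extended to words. This includes deterministic finite-precision SSMs and RNNs of any depth. The user query can be built into $q_0$ or read after the context.

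In *re-weighted souping*, a controller repeatedly chooses a score function on $\Sigma$ and observes the softmax-weighted sum of the cached states. Each choice may depend on earlier soups and on random coins. Arbitrary scores can be written as key–query products with one-hot keys; we place no bound on the key dimension or on the controller's computation.

We need only a simple kind of soup. Every chunk caches the scalar $1$, and one dummy chunk caches $0$. For $B\subseteq\Sigma$, give score $\ln2$ to the chunks in $B$ and score $0$ to the others and the dummy. The soup equals
$$\frac{K+|X\cap B|}{K+|X\cap B|+1}.$$
Taking $B=\varnothing$ reveals $K$. Each further soup, read to $O(\log K)$ bits, answers one *counting query* $|X\cap B|$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every sequential model with at most $2^S$ states, there is a randomized controller that, on every $X\subseteq\Sigma$, makes $O((S+\log|\Sigma|)^C)$ counting queries and, with probability at least $1-1/|\Sigma|$, outputs $\delta(q_0,w)$ for some word $w$ that lists each letter of $X$ exactly once.*

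The ordering may depend on $X$ and on the coins. The controller does not need to learn it.

**Corollary 2.** *Let a task assign a set of valid answers to each context in some family. Suppose an $S$-bit sequential model gives a valid answer on every ordering of every such context. Then the task can be solved with bounded error*

1. *by $\mathrm{poly}(S,\log|\Sigma|)$ re-weighted scalar soups;*
2. *by a nonuniform streaming algorithm with $\mathrm{poly}(S,\log|\Sigma|)$ passes and bits of memory, on streams of insertions and deletions whose final frequency vector is the indicator of $X$.*

*Proof.* Apply the model's readout to the state from Theorem 1. For the second claim, answer each query in one pass with a counter modulo $|\Sigma|+1$. There are at most $2^{|\Sigma|}$ inputs, so Newman's (1991) sampling argument reduces the random seed to $O(\log|\Sigma|)$ bits. ∎

The freedom to reorder is necessary.

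**Proposition 3.** *For some models with $S+\log|\Sigma|=O(\log K)$, computing the state reached in lexicographic order with bounded error requires $\Omega(K^{1/5})$ counting queries.*

*Proof.* Give Alice and Bob one function on $[n]$ each. Computing $k$ alternating applications with fewer than $k$ messages requires $\Omega(n/k^2-k\log n)$ bits (Nisan and Wigderson, 1993). Take $k=n^{1/4}$, and use the $K=kn$ chunks $(j,a,f_j(a))$, where $f_j$ is the function applied at step $j$. In lexicographic order, a model follows the chain with $O(\log n)$ bits. A counting query costs two messages of $O(\log n)$ bits, so $\Omega(k)$ queries are needed. ∎

## 4 Theory: packing and absorption

The proof has two main parts. First, samples suffice to predict the final state of a long word that uses almost all of a specified set of letters. The controller does not know which letters are left over. Second, a word built earlier can absorb the leftovers without changing its final state, provided a checksum balances. Counting queries let the controller balance it. We state the ingredients here, deduce Theorem 1, and give the constructions in Appendix A.

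### 4.1 Conventions

Add a length counter modulo $|\Sigma|+1$ to the state, and put $b=\lceil\log_2|Q|+\log_2|\Sigma|\rceil$. "Polynomial" means polynomial in $b$, and all accuracy parameters are inverse polynomials. We round lengths to powers of two where divisibility is needed. For a vector-valued map $\varphi$, we write $\varphi(A)$ for its sum over the letters of a set or word $A$.

A set is *explicit* if it equals $X\cap B$ for a $B$ known to the controller. Given an order on $\Sigma$, binary search finds the $j$th letter of an explicit set with $O(b)$ queries. With a random order, this makes a random sample of any size explicit and gives access to each of its entries.

If $X$ has polynomial size, the controller reads it. Otherwise we may assume that $|X|$ exceeds all our polynomial parameters. The proof uses fewer than $|\Sigma|^5$ high-probability events, each failing with probability at most $|\Sigma|^{-10}$. Every proposition below holds on these events and uses polynomially many queries.

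The simulation runs in *phases*. During a phase we keep a known alphabet $\Gamma\subseteq\Sigma$ with $u=|X\cap\Gamma|\ge|X|/2$. Let $\mu$ be uniform on $X\cap\Gamma$. A *fresh sample* is drawn without replacement from the letters of $X\cap\Gamma$ not yet drawn in this phase. A phase draws at most $\beta|X|$ fresh letters, where $\beta$ is chosen last. Given the past, each entry of a fresh sample therefore has law at most $\mu/(1-2\beta)$.

We use two standard facts.

- **Estimation.** For any known family of $2^{\mathrm{poly}(b)}$ bounded functions of polynomially many samples, the controller can estimate all expectations simultaneously, by Hoeffding's inequality. These auxiliary samples are independent and do not count as fresh.
- **Hybrids.** Suppose two laws agree within $\zeta$ on every event obtained from an $m$-argument event by fixing all but one argument. Then their $m$-fold products agree within $m\zeta$ on that event.

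### 4.2 Predicting a state from samples

The next two propositions apply to any model with at most $2^{b'}$ states, where $b'\ge b$ is polynomial. This lets us add bookkeeping to the state.

Fix an ordered tree with at most $|\Sigma|$ leaves, all at the same depth. Parents of leaves have $G$ children, and other internal nodes have two. Put $k=C'b'$ for a large constant $C'$, put $f=(G+b)k$, and fix $\ell\ge f$. Both $G$ and $\ell$ are polynomial. Declare a known set of pairs $(q,z)\in Q\times\Sigma^\ell$ *admissible*.

A *label* is a triple $(q,q',\kappa)$, where the *core* $\kappa\subseteq\Sigma$ has at most $k$ letters. At each height the controller will *certify* some labels. A sample $W$ *expands* $(q,q',\kappa)$ if $\kappa\cup W$ contains:

- at a leaf, $\ell$ distinct letters forming a word $z$ with $(q,z)$ admissible and $\delta(q,z)=q'$;
- at an internal node, disjoint cores of certified labels for its children, whose states chain from $q$ to $q'$.

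Expanding the tree from the root, with samples disjoint from each other and from the root core, produces a word without repeated letters.

**Proposition 4 (Plans).** *Suppose $\Pr_{z\sim\mu^\ell}[(q,z)\text{ is not admissible}]\le2^{-2fb}$ for every $q$. The controller can certify labels so that $W\sim\mu^s$ expands each certified label with probability at least $1/10$, where $s=O(\ell b)$. For a given initial state, it then finds a certified root label whose core lies in a fresh sample of size $2\ell$.*

A word built this way uses only a small part of its samples. The next proposition wastes very little. An *edit* is an insertion or a deletion.

**Proposition 5 (Packing).** *For every $\eta$ there is $n_0=\mathrm{poly}(b',1/\eta)$ with the following property. Given a state $q$ and a power of two $n\ge n_0$ within the phase's budget, the controller finds a state $q'$ and an explicit set $Z$ of $(1+O(\eta))n$ fresh letters. Some word $w$ of $n$ distinct letters of $Z$ satisfies $\delta(q,w)=q'$ and is within $O(\eta n)$ edits of a fresh sample of length at least $n$.*

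### 4.3 Absorbing the leftover letters

Return to the original model. Cut a length-$n$ word, read from a given state, into blocks of length $L$. A *slot* is a pair $(q,c)$ consisting of a block $c$ and the state before it. Let $\Pi$ be the empirical law of the slots, and let $\pi$ be its marginal on states. A *test* is a subset of $Q\times\Sigma^L$. The word is *$\zeta$-generic* for a family of tests if $\Pi$ and $\pi\times\mu^L$ agree within $\zeta$ on each test.

**Proposition 6 (Generic words).** *Fix $2^{P'}$ tests, and then draw a fresh sample of length at least $n$. Suppose $\beta\le\eta\le c\zeta^2/(Lb)$ and $n\ge(P'+b)L/(c\zeta^2)$, for a small constant $c$. Then every length-$n$ word over $X\cap\Gamma$ within $O(\eta n)$ edits of the sample is $\zeta$-generic from every initial state.*

**Proposition 7 (Absorption).** *There is $d=O(b^2)$ such that for every $\gamma$ there are $L,P=\mathrm{poly}(b,1/\gamma)$ and a family $\mathcal S$ of at most $2^P$ subsets of $Q$, independent of $X$, with the following property.*

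*Let $w$ be an unknown word of $n\ge P^2$ distinct letters. Suppose the controller has a polynomial-size list of states whose empirical law is within $1/P$ of $\pi$ on $\mathcal S$. It can find a set $\Gamma'\subseteq\Gamma$ with $\mu(\Gamma')\ge1-1/(4b)$, a checksum $\varphi:\Gamma'\to\{0,\pm1\}^{2d}$, a position $t\le L$, and at most $2^P$ tests.*

*If $w$ is $1/P$-generic for these tests, then all but $\gamma n/L$ of the letters in $\Gamma'$ that occupy position $t$ of a slot form a set $\Lambda$ with this property. Whenever*
$$A\subseteq\Lambda,\qquad B\subseteq\Gamma',\qquad \varphi(A)=\varphi(B),\qquad |A|+|B|\le n/P^2,$$
*the letters of $w$, with $A$ removed and $B$ added, can be ordered to reach the same final state as $w$.*

The dimension $d$ does not depend on $\gamma$. This is what prevents a circular choice of parameters below.

**Proposition 8 (Balancing).** *There are $r,1/\varepsilon=\mathrm{poly}(b)$ with the following property. Given $\varphi:\Gamma'\to\{0,\pm1\}^{2d}$ as above, the controller finds $\Gamma^+\subseteq\Gamma'$ with $\mu(\Gamma'\setminus\Gamma^+)\le1/(4b)$ and a map $\psi:\Gamma^+\to\{0,\pm1\}^r$. Let $\mu^+$ be uniform on $X\cap\Gamma^+$, and let $m$ exceed a fixed polynomial while staying within the phase's budget.*

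*Suppose the controller is then given $v=\varphi(A)-\varphi(J)$, for unknown $A,J\subseteq\Gamma^+$ with*
$$\|\psi(A)-m\,\mathbb E_{\mu^+}\psi\|_\infty\le\varepsilon m,\qquad |J|\le\varepsilon m.$$
*Within a fresh sample of $2m$ letters from $\Gamma^+$, it can find an explicit set $E$ with $\varphi(E)=v$.*

### 4.4 Proof of Theorem 1

It suffices for one phase to find an explicit $Y\subseteq X$ with $|Y|\ge\beta|X|/100$, together with a state reached from the current state on some ordering of $Y$. We then remove $Y$ and repeat. After $O(b/\beta)$ phases, the remainder can be read directly.

**Invariant.** A phase proceeds in stages. Before each stage, the controller has an explicit set $Y$ and a state reached on some ordering of $Y$. That ordering ends in a generic word $w$ of length $n$, and the controller has the list of states required by Proposition 7. Initially $w$ is a fresh sample of polynomial length $n_0$, read directly. Each stage doubles $n$, and the phase stops once $n\ge\beta|X|/100$.

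**Parameters.** Choose them in this order.

1. Take $d,r,\varepsilon$ from Propositions 7 and 8.
2. Set up Proposition 4 with $G=2$, for the model augmented with a running sum of $\varphi$. Call a length-$\ell$ block admissible if its average $\psi$-value is within $\varepsilon$ of $\mathbb E_{\mu^+}\psi$ in every coordinate. Counting queries give this mean. By Hoeffding's inequality, a polynomial $\ell$ meets the hypothesis. Let $s$ be the resulting sample size.
3. Let $\gamma$ be a small constant multiple of $1/s$. Take $L,P,\mathcal S$ from Proposition 7, and put $\zeta=\min(\gamma,1/P)$.
4. Set $m=n/P_1$, where $P_1$ is a polynomial large enough that $4m\le n/P^2$ and $2ms\le\gamma n/L$.
5. Take $\eta$ small enough for Proposition 6, and so that packing a word of length $2n$ leaves at most $\varepsilon m/2$ letters unused.
6. Take $n_0$ large, and then $\beta$ small.

**A stage.** Apply Propositions 7 and 8 to obtain $\varphi,\psi,\Gamma^+$, and replace the working alphabet by $\Gamma^+$. We append two words.

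The first word, $w^-$, has length $m$ and borrows its letters from $w$. Proposition 4 gives its final state, its checksum, and a fresh root core $\kappa$. To show that $w^-$ exists, we expand the tree with letters of $\Lambda\cap\Gamma^+$, discarding each sample after use. At most $2ms\le\gamma n/L$ letters are discarded. By genericity at position $t$, the uniform law on the remaining letters agrees with $\mu^+$ within $O(\gamma)$ on the one-letter restrictions of every expansion event. A random sample therefore expands any certified label with probability at least $1/10-O(\gamma s)>0$, so the expansion can always continue.

The second word, $w^+$, has length $2n$ and comes from Proposition 5, together with an explicit set $Z$. Here we augment the model to track both $\varphi$ and the list of states needed by the next stage.

The list is maintained by merge-and-reduce. Keep at most one list of $M$ slot states at each dyadic scale. When two lists meet at a scale, pair their entries and keep one entry from each pair. A random choice shows that some choice changes every frequency on $\mathcal S$ by $O(\sqrt{P/M})$, and the model takes the first such choice. Over at most $b$ scales, a polynomial $M$ gives error at most $1/P$.

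Now put $J=(Z\setminus w^+)\cup\kappa$. Then $|J|\le\varepsilon m$, and the controller knows
$$\varphi(J)=\varphi(Z)-\varphi(w^+)+\varphi(\kappa),$$
since $4d$ counting queries give $\varphi(Z)$. Every block of $w^-$ is admissible. Proposition 8 therefore yields an explicit set $E$ with $\varphi(E)=\varphi(w^-)-\varphi(J)$. Set
$$A=w^-\setminus\kappa,\qquad B=(Z\setminus w^+)\cup(\kappa\setminus w^-)\cup E.$$
Then $A\subseteq\Lambda$, $\varphi(A)=\varphi(B)$, and $|A|+|B|\le4m$. By Proposition 7, we may replace $A$ by $B$ within $w$ without changing its final state. Appending $w^-w^+$ gives an ordering of exactly the explicit set $Y\cup Z\cup\kappa\cup E$. The controller knows the final state of this ordering.

**Restoring the invariant.** The next stage needs $w^+$ to be generic for the tests of Proposition 7 and for the restrictions of the expansion events for its borrowed word. Given $\Gamma^+$, these tests are determined by the list of states and by polynomially many sampled letters and counts. The total number of bits involved is bounded independently of $\eta$ and $n$. All tests that could arise thus form a family of size $2^{\mathrm{poly}(b)}$ that is fixed before the sample underlying $w^+$ is drawn. Proposition 6 applies for large enough $n_0$. The same argument covers the initial word.

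There are at most $b$ stages. Each loses at most a $1/(2b)$ fraction of $X\cap\Gamma$, so $u\ge|X|/2$ throughout. The number of fresh letters is at most ten times the final $n$, and hence at most $\beta|X|$. Each stage makes polynomially many queries. ∎

## 5 Discussion

With adaptive and unrestricted weights, the only superpolynomial advantage of a deterministic sequential model over souping, measured in bits read from the context, comes from the order of its input. This holds however nonlinear the model's updates are.

The theorem does not give a practical algorithm. Its polynomial is large, and its controller performs exhaustive searches. It also does not address the depth conjecture of Tong et al., which concerns a fixed architecture and a single soup. Natural next questions are how few rounds of re-weighting suffice, and which models can be simulated with low-dimensional keys.

## Appendix A: Constructions

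### A.1 Plans

We use the Park–Pham theorem in the following form. Let $\mathcal F$ consist of sets of size at most $\ell$, where $\ell\ge2$. Suppose a $p$-random set contains a member of $\mathcal F$ with probability less than $1/2$. Then there is a *cover* $\mathcal C$, meaning that each member of $\mathcal F$ contains a set of $\mathcal C$, with
$$\sum_{T\in\mathcal C}\rho^{|T|}\le\tfrac12,\qquad \rho=\frac{p}{C_0\log\ell},$$
where $C_0$ is an absolute constant.

*Proof of Proposition 4.* Put $p=s/(8u)$, and choose $s=O(\ell\log\ell)$ so that $\rho\ge8\ell/u$. Working up from the leaves, estimate every expansion probability within $0.05$. Certify the labels whose estimate is at least $0.2$. This gives the first claim, and it certifies every label whose true probability is at least $1/4$.

Fix a height and states $q,q'$. Let $\mathcal D$ be the family of subsets of $X\cap\Gamma$ that witness expansion for these states. Its members have size at most $\ell$. Call $T$ *rich* if $T\cup W$ contains a member with probability at least $1/4$. Let $\mathcal D'$ consist of the members having no rich subset of size at most $k$.

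Suppose $|T|\le k$ and $T$ lies in a member of $\mathcal D'$. Then $T$ is not rich. A $p$-random set thus contains a member of $\{D\setminus T:T\subseteq D\in\mathcal D'\}$ with probability less than $1/4+1/8+s^2/u<1/2$. So this family has a cover of weight at most $1/2$, by nonempty sets disjoint from $T$.

Start from $T=\varnothing$. Repeatedly replace each set of size at most $k$ by its unions with the sets of its cover, dropping sets that lie in no member of $\mathcal D'$. We obtain a cover of $\mathcal D'$ by sets larger than $k$, with total weight at most $1$. Hence a $(\rho/2)$-random set contains a member of $\mathcal D'$ with probability at most $2^{-k}$.

Such a random set has at least $2\ell$ letters with probability at least $1/2$. A fresh sample $R$ of size $2\ell$ therefore contains a member of $\mathcal D'$ with probability $O(2^{-k})$. A union bound over heights and states gives:

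$(*)$ Every witness inside $R$ contains the core of a certified label with the same height and states.

A second union bound shows that for every $q$ and every $\Phi\subseteq R$ with $|\Phi|\le f$, the first $\ell$ letters of $R\setminus\Phi$ are admissible for $q$.

Now traverse the tree from left to right. Let $\Phi$ be the union of the cores of completed nodes whose parents are not yet complete, so that $|\Phi|\le(G+b)k=f$. At a leaf, use the first $\ell$ letters of $R\setminus\Phi$ as a witness. At an internal node, use the union of its children's cores. In either case, $(*)$ supplies a certified label whose core lies inside the witness. The stored cores remain disjoint, and the traversal ends with a root label. ∎

### A.2 Packing

*Proof of Proposition 5.* Put $G=b^2/\eta$ and $\eta'=\eta/b^2$. Choose a polynomial $h\ge f$ with $2^{b'}(1+\eta)^{-h}\le\eta'2^{-2fb}$. Put $\ell=h^2/(\eta\eta')$ and $N=n/\ell$.

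**Matching one block.** Say that $V\in\Sigma^{(1+\eta)\ell}$ *matches* $(q,z)$ if inserting at most $h$ letters of $z$ into a subsequence of $V$ gives a length-$\ell$ word leading from $q$ to $\delta(q,z)$. For independent $z,V$ sampled from $\mu$, we claim
$$\Pr[V\text{ does not match }(q,z)]\le2^{b'}(1+\eta)^{-h}.\tag{1}$$

Generate one sequence of length $M=(2+\eta)\ell$. Let $z$ occupy a random $\ell$-set $I$ of its positions, and let $V$ occupy the rest. Fix the sequence and a final state. Any two failing sets $I,I'$ with this final state share more than $h$ positions, since otherwise the word at $I$ would witness a match for $I'$. Frankl's theorem says that an $h$-intersecting family of $\ell$-subsets of $[M]$, with $M\ge2\ell$, has at most $\binom M{\ell-h}$ members. As $\binom M{\ell-h}/\binom M\ell\le(1+\eta)^{-h}$, this proves (1).

Estimate the failure probability of every $(q,z)$ within $\eta'$, and declare the pair admissible if the estimate is at most $2\eta'$. Admissible pairs fail with probability at most $3\eta'$. By (1) and Markov's inequality, Proposition 4 applies.

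Give each internal node $O(b)$ fresh samples of size $s$, and use the first that expands it. This takes $s_1=O(\ell b^2)$ letters per node and $O(\eta n)$ letters in total. The controller can compute any leaf's label by reading the samples on the path to that leaf.

Next give each leaf $j$ a fresh sample $V_j$ of length $(1+\eta)\ell$. Let $U$ be the set of letters of $X\cap\Gamma$ still undrawn. Consider this experiment for leaf $j$: draw $s_1$ independent letters $W$ from $U$, expand the leaf to a word $z$, and find a match with $V_j$. If the experiment succeeds, let $T_j\subseteq W$ be the inserted letters outside the core. Write $\nu_j(T)=\Pr[T_j=T]$, so that $\nu_j$ is a subprobability law. Then
$$|T_j|\le h,\qquad \Pr[I\subseteq T_j]\le(s_1/|U|)^{|I|}\quad\text{for every set }I.\tag{2}$$

With $W$ drawn from $\mu$ instead, the failure probability averaged over $V_j$ is $O(\eta')$. Changing $\mu$ to the uniform law on $U$ costs $O(\beta s_1)$. By Markov's and Azuma's inequalities, all but $O(\eta'N)$ leaves are *good*, meaning that $\nu_j$ has mass at least $1/2$.

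**A shared pool.** Define the demand for $x\in U$ by
$$a(x)=\frac{|U|}{N}\sum_j\Pr[x\in T_j].$$
Its average over $U$ is at most $h$. Moreover, $a(x)/s_1$ is the probability of the following event: for a random leaf $j$, with $x$ planted at a random position of $W$, that position is the first occurrence of $x$ and $x\in T_j$. The controller can therefore find $\hat a$ with $a+1\le\hat a\le a+3$.

Put $D=h/\eta'$. Form an explicit pool by including each $x\in U$ independently with probability $p(x)=DN\hat a(x)/|U|$, which is at most $1$ for small $\beta$. The pool has size $O(DNh)=O(\eta n)$.

Write $p(T)=\prod_{x\in T}p(x)$. For leaf $j$, give each $T$ inside the pool weight $\nu_j(T)/p(T)$, and let $H_j$ be the total weight. For a good leaf, $\mathbb EH_j\ge1/2$. By (2), for large $N$,
$$\operatorname{Var}H_j\le\sum_T\nu_j(T)\sum_{\varnothing\ne I\subseteq T}\frac{\Pr[I\subseteq T_j]}{p(I)}\le\Big(1+\frac{s_1}{DN}\Big)^h-1\le\eta'.$$

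Each good leaf with $H_j\ge1/4$ now picks a set with probability proportional to its weight. The probability that leaf $j$ picks a set meeting another leaf's choice is at most
$$16\sum_T\nu_j(T)\sum_{\varnothing\ne I\subseteq T}\sum_{j'\ne j}\frac{\Pr[I\subseteq T_{j'}]}{p(I)}\le16\Big(\frac hD+N\sum_{i\ge2}\Big(\frac{hs_1}{DN}\Big)^i\Big)=O(\eta').$$

Thus the maximum number of leaves that the pool can serve disjointly has expectation $N-O(\eta'N)$. One pool letter changes this maximum by at most one. For a function of independent bits with this property, a deviation of $y$ has probability at most $2\exp(-y^2/(2\sum_xp(x)+2y/3))$ (McDiarmid, 1998). For large $n_0$, only $O(\eta'N)$ leaves remain unserved.

Draw a final reserve of $O(\eta'Ns_1)=O(\eta n)$ fresh letters, and use it to expand the unserved leaves separately. Let $Z$ consist of the root core, the internal samples, the $V_j$, the pool and the reserve. The resulting word lies in $Z$, has no repeats, and is within $O(\eta n)$ edits of $V_1\cdots V_N$. ∎

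### A.3 Generic words

*Proof of Proposition 6.* For a word drawn from $\mu^n$ and a test $T$, the terms $1_T(q_j,c_j)-\mathbb E_{c\sim\mu^L}1_T(q_j,c)$ are martingale differences. By Azuma's inequality, at most $u^n2^{P'+b+1}e^{-\zeta^2n/(2L)}$ words fail to be generic from some state. Each is within $O(\eta n)$ edits of at most $2^{O(\eta nb)}$ sequences. The fresh sample equals any given sequence with probability at most $((1-2\beta)u)^{-n}$. Multiplying these bounds proves the claim. ∎

### A.4 An exchange lemma

A law on words of a fixed length over $u$ letters is *$\rho$-spread* if any $i$ specified positions take specified values with probability at most $(\rho/u)^i$. The next lemma says that a collection of samples from random spread laws can give up a sample of a new such law and take an independent sample in return.

**Lemma 9.** *Let $\alpha,\alpha_1,\alpha_2,\dots$ be i.i.d. random $\rho$-spread laws, each on words of some length at most $l$. Draw $c\sim\alpha$ and $c_j\sim\alpha_j$ independently. Let $Y_m$ be the multiset of letters in $c_1,\dots,c_m$. For every $\theta>0$ there are $m\le\mathrm{poly}(l,\rho,\log u,1/\theta)$ and a randomized rule that, given only $\alpha$ and $Y_m$, takes a word $e$ out of $Y_m$ or fails, such that*
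$$(\alpha,\alpha_1,\dots,\alpha_m,\;Y_m-e+c,\;e)\quad\text{and}\quad(\alpha,\alpha_1,\dots,\alpha_m,\;Y_m,\;c)$$
*are within $\theta$ in total variation.*

In particular, except with probability $\theta$, the multiset $Y_m-e+c$ splits into words from the supports of $\alpha_1,\dots,\alpha_m$.

*Proof.* Let $\lambda$ be a small constant multiple of $\theta^2$. Put $\iota(x)=\mathbb E[\text{number of occurrences of }x\text{ in }c_1]+\lambda/u$, and let $|\iota|=\sum_x\iota(x)$. Let $R_m$ be the law of a Poisson multiset with intensity $m\iota$. Let $F_m$ be the law of $Y_m$ given the $\alpha_j$, and put $D_m=\mathbb E\,\mathrm{KL}(F_m\|R_m)$. Then $D_m\ge0$ and $D_1\le l+\lambda+l\ln(lu/\lambda)$.

For a given $m$, identify $(\alpha,c)$ with $(\alpha_{m+1},c_{m+1})$. Let $[Y:e]$ count the injective ways to pick the letters of $e$ from $Y$, and define
$$\omega(e\mid Y)=\alpha(e)\frac{[Y:e]}{\prod_i m\iota(e_i)}=\alpha(e)\frac{R_m(Y-e)}{R_m(Y)}.$$
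We compare two measures, both also integrated over the $\alpha_j$:
$$A_m(Y,e)=F_m(Y-e)\alpha(e),\qquad B_m(Y,e)=F_{m+1}(Y)\,\omega(e\mid Y).$$
The first is the law of $(Y_{m+1},c)$.

To bound the mass of $B_m$, fix $\alpha$ and $e$. Classify each pick by the set $I$ of positions of $e$ taken either from $c_{m+1}$ or from a word that supplies at least two positions. The positions outside $I$ come from distinct independent words and contribute a factor of at most $1$. If $|I|=i$, there are at most $((l+1)\sqrt m)^i$ choices of source words and $l^i$ choices of source positions. Each choice gives the required letters with probability at most $(\rho/u)^i$, while the corresponding denominator is at least $(m\lambda/u)^i$. Hence
$$|B_m|\le\Big(1+\frac{l(l+1)\rho}{\lambda\sqrt m}\Big)^l\le e^{H/\sqrt m},\qquad H=\frac{l^2(l+1)\rho}{\lambda}.$$
The picks with $I\ne\varnothing$ have total mass at most $e^{H/\sqrt m}-1$.

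Put $\Delta_m=\mathbb E_{A_m}\ln(A_m/B_m)$. Substituting the definitions gives
$$\Delta_m=D_m-D_{m+1}+\mathbb E\ln\frac{R_m(Y_{m+1})}{R_{m+1}(Y_{m+1})}\le D_m-D_{m+1}+\lambda.$$
Here we used $\ln(R_m(Y)/R_{m+1}(Y))\le|\iota|-|Y|/(m+1)$. Jensen's inequality gives $\Delta_m\ge-H/\sqrt m$. Therefore
$$\sum_{m=M+1}^{2M}\Delta_m\le D_1+2M\lambda+2H\sqrt M.$$

For a suitable polynomial $M$, some $m\in(M,2M]$ has $\Delta_m\le3\lambda$ and $e^{H/\sqrt m}\le1+\lambda$. The inequality $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$ and Cauchy–Schwarz now give $\|A_m-B_m\|_1=O(\sqrt\lambda)$. Summing over $e$ shows that $\mathbb E\,|\sum_e\omega(e\mid Y_{m+1})-1|=O(\sqrt\lambda)$.

Delete from $B_m$ the picks that touch $c_{m+1}$, which have mass at most $\lambda$. The remaining weights are $\omega(e\mid Y_m)$. Normalizing them changes the measure by $O(\sqrt\lambda)$ and defines the rule. So $(Y_m+c,e)$ is within $\theta$ of $(Y_m+c,c)$, jointly with the laws. Subtracting the second entry from the first proves the lemma. ∎

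### A.5 Absorption

*Proof of Proposition 7.* We first define local events and show that they are likely. We then show how the controller finds the checksum and why it permits the stated replacements.

A length-$L$ word *fills* a slot $(q,c)$ if it leads from $q$ to $\delta(q,c)$. Fix a polynomial $g$, chosen below. A *vacancy* consists of at most $g$ slots and a multiset of at most $gL$ letters. It *accepts* a word if that word's letters, together with its own, can be arranged to fill its slots exactly.

A *currency* has $2d$ types. Each type is described by a list of vacancies and a list of words of length at most $L$, each with $O(gLb)$ entries. The *tokens* of the type are the words of length at most $L$ accepted by at least 85% of the listed vacancies. The *vacancies* of the type are those accepting at least 85% of the listed words. There are $2^{\mathrm{poly}(b)}$ currencies.

A *settlement* divides given slots and letters exactly into filled slots, at most $d$ typed tokens, and at most $d$ typed vacancies. Its *balance* records, for each type, the number of tokens minus the number of vacancies. For a tuple of $g$ slots and $v\in\{0,\pm1\}^{2d}$, define three events.

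- $\mathrm{Insert}(x,v)$: the slots and their letters, with $x$ added, have a settlement of balance $v$.
- $\mathrm{Remove}(t,v)$: with the $t$th letter of the first slot removed, they have a settlement of balance $-v$.
- $\mathrm{Bridge}(c,\Omega)$: their letters, the word $c$, and the letters of the vacancy $\Omega$ exactly fill these slots and those of $\Omega$.

**Claim.** *For independent slots from $\pi\times\mu^L$, there are a currency and a position $t$ such that:*

1. *$\mathrm{Bridge}(c,\Omega)$ has probability at least $0.55$ for every token and vacancy of the same type.*
2. *For all $x$ outside a set of $\mu$-measure $1/(8b)$, there is $v$ such that $\mathrm{Insert}(x,v)$ fails with probability at most $\gamma/10$, and so does $\mathrm{Remove}(t,v)$ given that the removed letter is $x$.*

Let $d$ be a large constant multiple of $b^2$. Let $\theta$ be a sufficiently small inverse polynomial in $b$ and $1/\gamma$, and take $L\ge(b+3)/\theta$.

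**Step 1: spread pieces.** For each $q,q'$, partition the length-$L$ words over $X\cap\Gamma$ that lead from $q$ to $q'$, as follows. Among the remaining words, choose a maximal set $I$ of positions on which some assignment has frequency at least $(2/u)^{|I|}$. Remove the words with that assignment as one piece. Call the positions in $I$ *pinned* and the others *free*.

By maximality, the law $\nu$ of the free letters in a piece is $2$-spread. When a piece is removed, at most $2^{-|I|}u^L$ words remain, counting that piece. So a random slot has at least $b+j$ pinned positions with probability at most $2^{-j}$. Some position $t$ is therefore pinned with probability at most $(b+2)/L$.

We regard $\nu$ as also recording $q$ and the piece. Call $(\nu,y)$ *usable* if $t$ is free and the probability $\nu_t(y)$ of seeing $y$ there is at least $1/(Lu)$. For a random slot, $(\nu,c_t)$ is usable with probability at least $1-\theta$. Let $\mathcal H$ be its law given that it is usable. Put $a(y)=\Pr[\text{usable}\mid c_t=y]$. The marginal of $y$ under $\mathcal H$ is proportional to $a(y)\mu(y)$ and is within $\theta$ of $\mu$.

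For a usable pair, put $\nu^1=\nu$, and let $\nu^0$ be the law of the other free letters given $c_t=y$. Both laws are $4L$-spread. With its pinned letters in place, the slot is filled by any word in the support of $\nu^1$, or by $y$ and any word in the support of $\nu^0$. We can obtain slots in either form.

- A *short holder* is a random usable slot. It contains $y$ and a sample of $\nu^0$, with $(\nu,y)\sim\mathcal H$.
- A *long holder* for a given $y$ is found by rejection. Accept a random slot with probability $u\nu_t(y)/2$ if $(\nu,y)$ is usable, and reject it otherwise. The accepted slot has $\nu\sim\mathcal H(\cdot\mid y)$ and contains a sample of $\nu^1$. Each trial succeeds with probability $a(y)/2$.

Rejected slots always keep their original letters.

**Step 2: a currency.** Draw reference pairs $(\nu_i,y_i)\sim\mathcal H$ independently, for $1\le i\le d$. The $2d$ types correspond to the laws $\nu_i^j$, with $j\in\{0,1\}$.

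Apply Lemma 9 to the random law $\nu^j$, using holders as the collection. For each reference type, it extracts a word close in law to $\nu_i^j$. What remains is a random vacancy that accepts an independent sample of $\nu_i^j$ with probability close to one. We call this an *exchanger*. Both errors average at most $\theta$ over the reference pair.

By Hoeffding's inequality, we can choose lists that approximate these vacancy and word laws within $0.05$ for every acceptance test. They define a currency. By Markov's inequality, a sample of $\nu_i^j$ is a token of its type, and the exchanger's vacancy has that type, except with average probability $O(\theta)$.

Suppose an exchanger's errors are at most $0.01$. Its vacancy accepts any given token of its type with probability at least $0.8$. Its extracted word is accepted by any given vacancy of that type with probability at least $0.79$. When both happen we have a bridge, so bridges have probability at least $0.59$.

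**Step 3: switches.** Add a further independent pair $(\nu_0,y_0)\sim\mathcal H$. Draw $q\sim\pi$ and a random order of $\{0,\dots,d\}$. For $\sigma\in\{0,1\}^{d+1}$, let $F(\sigma)$ be the state reached from $q$ by reading, in that order, the $y_i$ with $\sigma_i=1$. Draw $\sigma$ uniformly, and then draw $\sigma'$ uniformly subject to $F(\sigma')=F(\sigma)$. The length counter forces $|\sigma|=|\sigma'|$. Call these data a *switch*, and associate to it the $4L$-spread law
$$\alpha=\tfrac12\bigotimes_{i=0}^d\nu_i^{\sigma_i}+\tfrac12\bigotimes_{i=0}^d\nu_i^{\sigma_i'}.$$

An independent switch can be built from $O(d)$ random slots in expectation. First draw $\sigma$ and the order. Accept a central slot with probability $\prod_{j\le|\sigma|}a(c_j)$, and use its first $|\sigma|$ letters as the $y_i$ with $\sigma_i=1$. Find long holders for these letters and short holders for the other indices. Finally draw $\sigma'$.

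The pair $(\sigma,\sigma')$ is exchangeable. So, given the switch with this pair unordered, the samples in the holders form a sample of $\alpha$. Any word in the support of $\alpha$, together with the letters not in those samples, fills all these slots. Indeed, for either pattern, put $y_i$ in the central slot if its bit is $1$, and in its holder otherwise.

Lemma 9 therefore applies to collections of independent switches. Such a collection gives up a sample of our reference law $\alpha$, and accepts an independent sample in return, with average error $O(\theta)$.

**Step 4: moving one letter.** Write $x=y_0$. Suppose $\sigma_0\ne\sigma_0'$, and name the patterns so that $\sigma_0=1$.

To remove $x$ from a short holder for $(\nu_0,x)$, extract a word of pattern $\sigma$ from a collection of switches, trying new collections until this pattern appears. The word's component $0$ fills the holder. This releases $x$ and a sample of $\nu_0^0$. The other $d$ components become tokens of types $(i,\sigma_i)$.

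Repay the collection with a word of pattern $\sigma'$. Use the released sample for component $0$, and use exchangers for the other components. This leaves vacancies of types $(i,\sigma_i')$.

To insert $x$, find a long holder for $x$ and swap the roles of the patterns. Insertion then has balance
$$v=\sum_{i=1}^d\big(\mathbf e_{i,\sigma_i'}-\mathbf e_{i,\sigma_i}\big),$$
where the $\mathbf e_{i,j}$ are unit vectors, and removal has balance $-v$. Conditioning on a pattern multiplies errors only by a constant. Averaged over the switch, the two procedures have total error $O(d\theta)$, counting zero when $\sigma_0=\sigma_0'$.

**Step 5: fixing the reference.** Given the letters, $q$ and the order, the independent bits $\sigma_i$ satisfy $\sum_iI(\sigma_i;F(\sigma))\le b$. By symmetry and Pinsker's inequality,
$$\Pr[\sigma_0\ne\sigma_0']\ge\tfrac12-\tfrac b{d+1}.$$
Conditional on any choice of letters, this probability is at most $1/2$. Markov's inequality shows that, except with probability $4b/d+O(d\sqrt\theta)$ over the reference pairs and $x$, all of the following hold:

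- the conditional probability of $\sigma_0\ne\sigma_0'$ is at least $1/4$;
- the conditional error in Step 4 is at most $\sqrt\theta$;
- $a(x)\ge1-\sqrt\theta$.

Fix reference pairs for which the exceptional $x$ have $\mu$-measure at most $1/(8b)$ and all exchanger errors are at most $0.01$.

Given the letters, the data $(q,\text{order},\sigma,\sigma')$ are independent of $\nu_0$. For each nonexceptional $x$, we can therefore fix these data so that $\sigma_0\ne\sigma_0'$ and the error averaged over $\nu_0$ is at most $4\sqrt\theta$. This fixes one balance $v$ for $x$. A slot with $x$ at position $t$ is a short holder except with probability $\sqrt\theta$.

Every procedure uses polynomially many slots in expectation. Choose $g$ so that each exceeds $g$ slots with probability at most $\theta$. This proves the claim.

**Finding the checksum.** Let $\mathcal S$ contain every restriction of the three events to the state of one slot, over all currencies and all values of the other arguments. Using its list of states, samples from $\mu$, and a hybrid argument, the controller estimates all probabilities in the claim within $\gamma/100$.

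Consider each position $t$ and each currency whose bridge estimates are all at least $1/2$. Let $\Gamma'$ contain those $x\in\Gamma$ for which some $v$ has both estimated failure probabilities at most $\gamma/8$, and let $\varphi(x)$ be the first such $v$. By the claim, one choice has $\mu(\Gamma')\ge1-1/(8b)$. A further estimation finds a choice with $\mu(\Gamma')\ge1-1/(4b)$.

**Making the replacement.** The tests are the one-slot restrictions of Insert, of Bridge, and of the event that the removed letter $x$ lies in $\Gamma'$ but $\mathrm{Remove}(t,\varphi(x))$ fails. Suppose $w$ is generic for them and $P$ is large. For slots drawn from $\Pi$, each required insertion or bridge has probability at least $1/3$, and the last event has probability at most $\gamma/2$.

Let $\Lambda$ contain the letters $x\in\Gamma'$ at position $t$ whose removal succeeds with probability at least $1/2$ over the other $g-1$ slots. By Markov's inequality, this excludes at most $\gamma n/L$ letters.

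Given $A$ and $B$, reserve the slots containing $A$. Perform the removals and insertions one at a time on disjoint groups of slots. Their total balance is $\varphi(B)-\varphi(A)=0$. We can thus pair each token with a vacancy of its type, and join each pair by a bridge on unused slots.

At most $(d+1)g(|A|+|B|)$ slots are used in all, which is less than a $1/(100g)$ fraction for large $P$. Hence at each step a random tuple has positive probability of both succeeding and consisting of distinct available slots. At the end every slot is filled, using exactly the required letters. ∎

### A.6 Balancing

*Proof of Proposition 8.* Give each sampled letter a fair bit marking it *in* or *out*. A *toggle* changes some of these bits. Its *effect* is the change in the sum of $\varphi$ over the letters that are in.

**Removing exceptional letters.** Choose a polynomial $\tau$ with $5d\log_2(2\tau+1)/\tau\le1/(4b)$. For $U\subseteq\Gamma'$, draw $y\sim\mu^\tau$ and fair bits $\sigma$, and put
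$$Z_U=\sum_{i:\,y_i\in U}\sigma_i\varphi(y_i),\qquad \Psi(U)=H(Z_U\mid y)\le2d\log_2(2\tau+1).$$

Start with $U=\Gamma'$. For each $x\in U$, estimate within $0.1$ the probability that $(Z_U,y)$ determines $\sigma_1$ when $y_1=x$. Remove the set $D$ of letters whose estimate is at least $0.5$. Since the bits are independent,
$$\Psi(U)-\Psi(U\setminus D)=I\big(Z_U;(\sigma_i)_{y_i\in D}\mid y\big)\ge0.4\,\tau\mu(D).$$
Repeat, stopping after the first round that removes mass less than $1/(10\tau)$. There are at most $10\tau+1$ rounds, and the total mass removed is at most $1/(4b)$. Let $\Gamma^+$ be the remaining set.

For $x\in\Gamma^+$, the bit $\sigma_1$ was undetermined in the last round with probability at least $0.4$. Complementing all bits shows that this holds for either value of $\sigma_1$. So, for either sign, the other letters have a toggle of effect $\pm\varphi(x)$ with probability at least $0.4$. They avoid the last removed set with probability at least $0.9$. Thus $\tau$ samples from $\mu^+$ have such a toggle with probability at least $0.3$.

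A *batch* of $r=O(\tau b)$ samples therefore has toggles for all $x\in\Gamma^+$ and both signs, with high probability. The same holds for fresh batches. One such batch $z_1,\dots,z_r$ defines $\psi$ by
$$\varphi(x)=\sum_j\psi_j(x)\varphi(z_j),\qquad \psi_j(x)\in\{0,\pm1\}.$$

Let $\|\Delta\|$ be the least number of terms $\pm\varphi(x)$, with $x\in\Gamma^+$, that sum to $\Delta$. Every signed collection $D$ of letters of $\Gamma^+$ satisfies
$$\|\varphi(D)\|\le r\|\psi(D)\|_\infty.\tag{3}$$

**Halving the discrepancy.** Put $\varepsilon=1/(3r^2)$. Divide the $2m$ fresh letters into batches, and let $E$ initially be the letters that are in. By concentration, $\|\psi(E)-m\,\mathbb E_{\mu^+}\psi\|_\infty\le\varepsilon m$. By (3), the discrepancy $\Delta=v-\varphi(E)$ satisfies $\|\Delta\|\le(2r+1)\varepsilon m\le m/r$. The controller can compute $\Delta$ exactly by counting queries.

Suppose $\|\Delta\|=N$. Fix a canonical representation with $N$ terms, and assign one unused batch to each term. In each batch choose a canonical toggle with that effect, or the empty toggle if none exists. With high probability all the required toggles exist, and together they form a signed collection $D^*$ with $\varphi(D^*)=\Delta$. If $N$ is below a suitable polynomial, the controller reads these batches, applies the toggles, and finishes.

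Otherwise, let $p(y,\sigma)$ be the probability that a random entry of an independent batch, assigned a random one of the $N$ terms, is toggled, given that the entry is $(y,\sigma)$. The controller estimates $p$ everywhere within $1/(8r^2)$. It toggles each entry of the $N$ batches independently with the estimated probability. This gives an explicit signed collection $D$.

With independent batches and the exact $p$, the vectors $\psi(D)$ and $\psi(D^*)$ have the same mean. Apply Azuma's inequality to $\psi(D^*)$ and to the $p$-weighted signed sum of the entries. Take a union bound over the $2^{O(db)}$ possible values of $\Delta$ and over all starting batches; this accounts for the dependence of $\Delta$ on the sample. Adding the estimation error and the deviation due to the new coins gives
$$\|\psi(D)-\psi(D^*)\|_\infty\le\frac N{8r}+O\big(r\sqrt{Ndb}+\beta r^2N\big)\le\frac N{2r}.$$

By (3), the new discrepancy has norm at most $N/2$. After $O(b)$ rounds it is zero. The rounds use at most $2m/r$ batches, which is the number available. ∎
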